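# Polynomial-Time Extraction of Stable Random Communities from Adversarial Multilayer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A community in a multilayer network may occupy only a few layers, overlap many other communities, and lie in a background that follows no model. We give a randomized polynomial-time procedure that outputs a list of vertex-layer sets. With high probability the list contains a given community exactly, under three main conditions. The interior edges of the community are independent with a common probability. The community is stable: enlarging its vertex and layer sets by factors $b'$ and $s'$ multiplies the edge count of its members by at most $b'^\alpha s'^\beta$, where $\alpha,\beta<1$. Its interior degrees exceed an explicit polynomial threshold determined by $\alpha$ and $\beta$. We also require at least logarithmically many vertices, and no more layers than vertices, in the community. Edges that do not touch the community may be chosen by an adversary, and the number of other communities is unrestricted. The result covers dense block models with overlap, sparse networks in which a vertex belongs to polynomially many communities, and the conjectured computational threshold for a small planted dense subgraph.

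## 1. Introduction

Multilayer networks record several kinds of relationship among one set of actors. An $(m,n)$-multilayer network is a collection of $m$ simple graphs on the vertex set $[n]$. A group of actors is often tightly connected in some layers and unremarkable in the rest. A community is therefore a pair $(B,L)$, with $B\subseteq[n]$ and $L\subseteq[m]$.

Wilson, Palowitch, Bhamidi and Nobel (2017) proposed to extract such pairs one at a time, by alternately improving the vertex set and the layer set. The appeal of extraction is that it judges each community locally, so that overlap and background need not be modeled. Their theory does not reach this goal. It treats the global optimizer of a score, for two disjoint communities and a fixed number of dense layers. They name overlap, a growing number of communities and a growing number of layers as directions for future work.

We ask whether the local promise of extraction can be kept by an efficient algorithm. Suppose that a community is preferred to all of its enlargements by a score computed from its own members' edges. Can it be found, whatever the rest of the network looks like? We make three contributions.

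1. We prove that it can be found exactly, in polynomial time, if its interior is random and satisfies the size and density condition (3) below. The output is a list, since an adversary may plant further communities.
2. We show that the same procedure confines a community to a set of comparable size when its interior only contains a random sample and stability holds only up to a constant. This allows unequal degrees and unequal layer strengths.
3. We verify stability in three settings: dense overlapping block models, networks with polynomially many sparse communities per vertex, and a community planted in an independent background.

### 1.1 Related Work

Thresholds for multilayer block models have been studied by Lei, Zhang and Zhu (2024) and Gong, Huang and Li (2026), among others. Park and Arroyo (2026) estimate mixed memberships in heterogeneous layers. These works model the entire network. Galimberti et al. (2020) treat arbitrary multilayer networks, and approximate a density objective within a factor polynomial in $m$.

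For one layer, Arora et al. (2012) and Balcan et al. (2013) recover overlapping communities from local assumptions. Roughly, their settings ask that a constant fraction of a member's ties, or of the community's votes, support membership. Here the community may be polynomially sparse, and it may account for a polynomially small fraction of each member's edges.

Our adversary is in the spirit of Feige and Kilian (2001) and of list recovery in Charikar, Steinhardt and Valiant (2017). For planted cliques in that setting see Błasiok et al. (2024). For semi-random dense subgraphs see Khanna and Louis (2020).

The closest algorithm is that of Bhaskara et al. (2010), who introduced caterpillars and the log-density threshold to approximate the densest subgraph of a given size. We take caterpillars from them. Ours are balanced rooted trees of the kind used by Bukh and Conlon (2018). Our counting lemma is a version of extension counting (Spencer, 1990) that is uniform over subsets, in the spirit of Conlon and Gowers (2016). Our passage from tuples to links follows Erdős (1964).

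What is new is a step that shrinks a candidate while keeping almost all of the community. It works from the whole network down to a factor arbitrarily close to one, and this is what makes exact recovery possible.

### 1.2 Overview of the Paper

Section 2 defines stability, and Section 3 states the results. Section 4 describes the procedure, which is analyzed in Section 5. Section 6 discusses open questions. The Appendix proves two probabilistic lemmas and verifies the examples.

## 2. Scoring a Vertex-Layer Group

Let $N=nm$, and let $x_\ell(u,v)$ indicate that $\{u,v\}$ is an edge in layer $\ell$. For $S,S'\subseteq[n]$ and $\Lambda\subseteq[m]$, put
$$e(S,S',\Lambda)=\sum_{\ell\in\Lambda}\sum_{u\in S}\sum_{v\in S'}x_\ell(u,v).$$
Fix a pair $(B,L)$, with $b=|B|$ and $s=|L|$. An *enlargement* is a pair $B'\supseteq B$, $L'\supseteq L$. We write $b'=|B'|/b$ and $s'=|L'|/s$. Throughout, $\delta\in(0,1)$ is a fixed constant.

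**Definition 1.** Let $\alpha,\beta\ge0$. The pair $(B,L)$ has *$(\alpha,\beta)$-growth with constant $E$* if every enlargement satisfies at least one of
$$e(B,B',L')\le E\,b'^{\alpha}s'^{\beta},\tag{1}$$
$$b's'\ge b^{\delta}\quad\text{and}\quad e(B',B',L')\le E\,b'^{1+\alpha}s'^{\beta}.\tag{2}$$
It is *$(\alpha,\beta)$-stable* if this holds with $E=e(B,B,L)$.

The main case is that (1) holds for every enlargement. Stability then says that $(B,L)$ maximizes $e(B,B',L')/(|B'|^\alpha|L'|^\beta)$ among its enlargements. This statement involves only edges with an endpoint in $B$. For $B'=B$ and $\beta=1/2$, the score is that of the Layer Set Search of Wilson et al. without the null-model term. Alternative (2) only makes the definition easier to satisfy.

**Proposition 2.** *Let $e_0=e(B,B,L)$, $\alpha\le1$ and $T,R>0$. Suppose that*

1. *$e(B,B,L')\le e_0s'^\beta$ for all $L'\supseteq L$;*
2. *$e(B,[n]\setminus B,[m])\le Te_0$;*
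3. *$e(B,\{v\},[m])\le e_0/(Rb)$ for all $v\notin B$.*

*If $1+T\le(1+TR)^\alpha$, then $(B,L)$ is $(\alpha,\beta)$-stable.*

**Proof.** We have $e(B,B',L')\le e_0\big(s'^\beta+\min\{T,(b'-1)/R\}\big)$. The function $b'^\alpha-1$ is concave and increasing, vanishes at $1$, and is at least $T$ at $1+TR$. It therefore dominates the minimum. Finally, $s'^\beta+b'^\alpha-1\le s'^\beta b'^\alpha$. ∎

## 3. Consistency Analysis

### 3.1 The Model

Each triple $\{u,v,\ell\}$, with distinct $u,v\in B$ and $\ell\in L$, is made an edge independently with probability $\theta$. We call these the *sampled edges*. An adversary who sees them then adds any further edges. The pair $(B,L)$ is *$\theta$-random* if none is added inside $B\times B\times L$.

Put
$$D=\theta bs,\qquad d_1=\theta b,\qquad d_2=\min\{D,b\}.$$
Thus $d_1$ is a member's expected interior degree in one layer, and $d_2$ is the order of its number of distinct interior neighbors. We assume that
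$$b\ge\log N,\qquad s\le b,\qquad \beta\le1-\delta,\qquad d_1^{\,\beta}d_2^{\,1-\beta}\ge b^{\alpha+\delta}.\tag{3}$$
These conditions imply $\alpha\le1-\delta$ and $D\ge b^\delta$. They allow $d_1<1$, so that in each single layer most members may have no interior edge. All parameters except $\delta$ may depend on $N$.

### 3.2 Consistency of the Procedure

The procedure of Section 4 receives only the network and $\delta$. It runs in time $N^{O(1/\delta^2)}$ and outputs a list of vertex-layer sets. Below, $c>0$ denotes a constant depending only on $\delta$, which may change from line to line.

**Theorem 3 (Exact recovery).** *Let $(B,L)$ be $\theta$-random and assume (3). For large $N$ and every adversary, the probability that $(B,L)$ is $(\alpha,\beta)$-stable and is missing from the list is at most $\exp(-b^c)$.*

By a union bound, polynomially many such communities with $b\ge N^\delta$ are listed simultaneously. Their sizes, densities and exponents may differ.

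**Theorem 4 (Containers).** *Assume (3), and allow the adversary to add edges anywhere. Fix $\eta>0$, and let $K\geq1$. For large $N$, the following holds with probability at least $1-\exp(-b^c)$. If $(B,L)$ has $(\alpha,\beta)$-growth with constant $KbD$, then the list contains a pair $(S,\Lambda)$ with*
$$|B\setminus S|=o(b),\qquad |L\setminus\Lambda|=o(s),\qquad |S||\Lambda|\le e^{\eta}K^{10/\delta}\,bs.$$

**Corollary 5.** *In each of the following settings, for a suitable constant input $\delta$, the communities described are listed exactly with probability tending to one.*

*(a) Dense overlap. Let $\theta,\varepsilon>0$ be fixed, and let all edges be independent with probabilities at most $\theta$. Take polynomially many $\theta$-random pairs, each with $b\ge\max\{\varepsilon n,m\}$ and $s\ge\varepsilon m$, and with*
$$\mathbb E\,e(B,\{v\},L)\le(1-\varepsilon)\theta bs\ \ (v\notin B),\qquad \mathbb E\,e(B,B,\{\ell\})\le(1-\varepsilon)\theta b^2\ \ (\ell\notin L).$$

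*(b) Many sparse communities. Let the network be a union of $\theta$-random pairs with common $b\ge N^\delta$, $s\le b$ and $\theta$, and with arbitrary layer sets. Suppose that two communities share at most one vertex, that $\alpha:=\log_b d_2-\delta>0$, and that each vertex belongs to at most $(\theta b)^\alpha/3$ communities.*

*(c) Independent background. Let $(B,L)$ be $\theta$-random and satisfy (3), with $b\ge\max\{N^\delta,m\}$. Let all other edges be independent with probability*
$$p\le b^{-\delta}\,\theta\,(b/n)^{1-\alpha}(s/m)^{1-\beta}.$$
*An adversary may delete any of these other edges.*

### 3.3 Discussion of theoretical results

Part (a) allows overlap and nesting, provided that no single vertex or layer can be added to a community at nearly full density. Part (b) allows a vertex to lie in polynomially many communities.

Part (c) indicates what can be expected of condition (3). Take one layer, $\theta b=b^\gamma$, $\alpha=\gamma-\delta$ and $\beta=0$. The requirement becomes $pn\le n^{\gamma-\delta}$, which is the log-density threshold. For $b\le n^{1/2-\varepsilon}$, it is conjectured that polynomial-time algorithms cannot even detect the community when $pn\ge n^{\gamma+\delta}$ (Bhaskara et al., 2010; Chlamtáč, Dinitz and Krauthgamer, 2012). Dhawan, Mao and Wein (2023) give low-degree evidence for this. We do not claim that (3) is sharp for several layers.

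The theorems concern the procedure below, and not the greedy search of Wilson et al. The list may contain entries that are not communities, and the exponent of the running time is large.

## 4. The Extraction Procedure

Set $k=\lceil30/\delta\rceil$. The procedure makes $\lceil N^{60k/\delta+4}\rceil$ independent *runs*. It lists every candidate met in a run, together with the refinement of that candidate.

### 4.1 Initialization

A run guesses $b\in[n]$, $s\in[m]$ and an integer $D\in[N]$ uniformly at random. It starts from the candidate $(S,\Lambda)=([n],[m])$.

### 4.2 Extraction

A run performs at most $\lceil\log N\rceil$ rounds. In each round put
$$r=\log\frac{|S||\Lambda|}{bs},\qquad \zeta=\frac{\delta r}{30},\qquad d(u)=e(\{u\},S,\Lambda).$$
The run stops if $r\le0$ or the candidate is empty. Otherwise a fair coin selects one of two steps.

*Degree step.* Replace $S$ by the set of $u\in S$ for which $d(u)$ exceeds $e^\zeta$ times the average of $d$ over $S$.

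*Link step.* A *caterpillar* is a rooted tree built in $k$ steps. Its vertices are vertex variables, and each edge carries its own layer variable. The root is the first *current* vertex, and each step joins a new vertex to the current one. In a *spine* step the new vertex becomes current. In a *hair* step the new vertex is *marked* and remains a leaf. The layer variable of each step may also be marked.

Choose one of the $4^k$ caterpillars uniformly. Let it have $p_V$ marked vertices and $p_L$ marked layers, and put $p=p_V+p_L\le2k$. If $p=0$, do nothing. Otherwise let $U_j\in\{S,\Lambda\}$ be the range of the $j$th marked variable, and put $\tau_j=e^{-\zeta}|U_j|$.

Consider the following random assignment of the variables. The root is uniform in $S$. At each step, if the current vertex is $u$, choose uniformly one of the $d(u)$ pairs $(v,\ell)\in S\times\Lambda$ with $x_\ell(u,v)=1$. Abort if there is none. Let $\nu(y)$ be the probability that the marked variables take the values $y=(y_1,\dots,y_p)$. Define
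$$E_p=\Big\{y:\nu(y)>\prod_j\tau_j^{-1}\Big\},$$
and, for $j=p,\dots,1$ and $z\in U_1\times\dots\times U_{j-1}$,
$$\operatorname{link}(z)=\{y_j:(z,y_j)\in E_j\},\qquad E_{j-1}=\{z:|\operatorname{link}(z)|\ge\tau_j\}.$$
Choose $j\in[p]$ uniformly, and then $z$ uniformly. Replace whichever of $S$ and $\Lambda$ is the range $U_j$ by $\operatorname{link}(z)$.

### 4.3 Refinement

Call both vertices and layers *elements*, and regard an edge as a set of three elements. Give a vertex the nominal degree $\Delta=D$, and a layer the nominal degree $\Delta=bD/(2s)$. Put $w=\Delta/(\tfrac32bD)$, and extend $\Delta$ and $w$ additively to sets. Then $w(B\cup L)=1$.

The *walk* on a collection of edges moves from an element along a uniform edge containing it, to one of the other two elements of that edge, chosen uniformly. Let $t=\lceil4/\delta\rceil$ and $\sigma=(\delta/16)^t$. Start from $W=S\cup\Lambda$, and always count degrees within the current set.

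1. Delete all vertices of degree above $2\Delta$, and then all layers of degree above $2\Delta$. Next, repeatedly delete any element of degree below $(1-\delta/2)\Delta$. Call the result $W_1$.
2. Let $P$ be the walk on the edges within $W_1$. Let $W_2$ consist of those $x\in W_1$ with
$$\sum_{x'}\Big(P^t(x,x')-\frac{16}{\sigma}w(x')\Big)_+\le\frac\sigma2.\tag{4}$$
3. Starting from $W_2$, repeatedly add any element $x$ of the network that lies in at least $(1-\delta/2)\Delta(x)$ edges whose other two elements are already present. Return the final set.

A run takes time $N^{O(k)}$, so the total time is $N^{O(1/\delta^2)}$.

## 5. Proofs

We consider runs that guess $b$ and $s$ correctly, and $D$ to within one. The rounding of $D$ changes nominal degrees by a factor $1+o(1)$, which we suppress. Asymptotics are as $N\to\infty$, and hence as $b\to\infty$.

### 5.1 Sketch of the Proof

The edge budget (1) limits how quickly the random caterpillar can spread from members of the community. The random interior lets it reach almost every tuple of marked values in the community. Condition (3) lets us mark more variables than the budget pays for, so these tuples are unusually likely under $\nu$. Few tuples can be so likely. Hence some link is smaller than the candidate and still contains almost all of the community.

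Each such round multiplies $r$ by at most $1-\delta/30$, and it succeeds with probability about $e^{-2kr}$. The costs of the rounds form a geometric series, so a run succeeds with inverse polynomial probability.

### 5.2 Supporting lemmas

The first two lemmas concern only the sampled edges. They are proved in Appendix A. Put $C=B\cup L$.

**Lemma 6.** *With probability at least $1-\exp(-b^c)$, the following hold.*

*(a) Every $x\in C$ lies in $(1+o(1))\Delta(x)$ sampled edges.*

*(b) For all $U,U'\subseteq C$,*
$$\sum_{x\in U}\#\{\text{sampled edges containing $x$ and another element of }U'\}\le3w(U')\Delta(U)+o(1)\sqrt{\Delta(U)\Delta(U')}.$$

*(c) The walk $P_0$ on the sampled edges satisfies $\sum_{x'}P_0^t(x,x')^2/w(x')\le4$ for all $x\in C$.*

Put $\gamma_i=\log_bd_i$. Then $\gamma_2\le1$ and $0\le\gamma_2-\gamma_1\le1$. Define the polygon
$$\Pi=\{(\alpha',\beta'):\ \alpha'\ge0,\ \ 0\le\beta'\le1,\ \ \alpha'\le\beta'\gamma_1+(1-\beta')\gamma_2-\delta/3\}.$$
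By (3), it contains $(\alpha+\delta/3,\beta+\delta/3)$. Each of its at most four corners has $\alpha'=0$ or $\beta'\in\{0,1\}$.

The *caterpillar of a corner* $(\alpha',\beta')$ is defined as follows. Step $i$ is a hair when $\lfloor i\alpha'\rfloor>\lfloor(i-1)\alpha'\rfloor$, and its layer is marked when $\lfloor i\beta'\rfloor>\lfloor(i-1)\beta'\rfloor$. Thus $p_V=\lfloor k\alpha'\rfloor$ and $p_L=\lfloor k\beta'\rfloor$.

Attach to each unmarked variable $a$ a function $g_a$ from $B$ or $L$, as appropriate, to $[0,1]$. Let $\bar g_a$ be its mean. For marked values $y$ in $B$ and $L$, let $X_g(y)$ be the sum of $\prod_ag_a$ over those assignments of the unmarked variables in which all vertices are distinct and all $k$ edges are sampled edges. Put
$$\mu=\theta^kb^{k+1-p_V}s^{k-p_L}=\frac{bD^k}{b^{p_V}s^{p_L}}.$$

**Lemma 7.** *With probability at least $1-\exp(-b^c)$, for the caterpillar of every corner and every choice of the functions $g_a$,*
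$$\operatorname*{avg}_y\Big|\frac{X_g(y)}{\mu}-\prod_a\bar g_a\Big|\le b^{-c}.$$

From now on we assume the conclusions of Lemmas 6 and 7. Put $\lambda=(\log b)^{-2}$. Call a candidate *faithful* if it omits at most a fraction $(\log b)^{-1/2}$ of each of $B$ and $L$.

**Lemma 8.** *Let $(B,L)$ have $(\alpha,\beta)$-growth with constant $KbD$. Let $(S,\Lambda)$ be faithful, with $r\ge\eta+(10/\delta)\log K$. With probability at least $(\log b)^{-O(k)}e^{-2kr}$, one round lowers $r$ by at least $\zeta$ and discards at most a fraction $2\lambda$ of each of $B\cap S$ and $L\cap\Lambda$.*

**Proof.** Put $B_0=B\cap S$, $L_0=L\cap\Lambda$, $r_V=\log(|S|/b)$ and $r_L=\log(|\Lambda|/s)$. Both $r_V$ and $r_L$ are at least $-o(1)$, and their sum is $r$. Define
$$\bar d=KD\exp(\alpha r_V+\beta r_L).$$
Choose a corner of $\Pi$ that maximizes $\alpha'r_V+\beta'r_L$. Its caterpillar satisfies
$$p_Vr_V+p_Lr_L-k(\alpha r_V+\beta r_L)\ge k\delta r/3-r-o(1).\tag{5}$$
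Let $U_j^0$ be $B_0$ or $L_0$, according to the type of the $j$th marked variable. Call a tuple *interior* if its $j$th entry lies in $U_j^0$ for each $j$.

*Step 1: interior tuples are likely.* Put $\kappa=\delta\eta/10$. We show that either the Degree step has the required effect, or all but a fraction $b^{-c}$ of the interior tuples $y$ satisfy
$$\nu(y)\ge\frac{\mu}{|S|}\,\bar d^{-k}\,e^{-k(\kappa+\zeta)-o(r)}.\tag{6}$$
Keep only the assignments that use sampled edges within $(B_0,L_0)$. Each has probability $|S|^{-1}\prod d(u)^{-1}$, where the product is over the current vertices $u$ of the $k$ steps. Give every unmarked layer variable the function $\mathbf 1_{L_0}$. Now apply Definition 1 to the enlargement $(B\cup S,L\cup\Lambda)$.

Suppose that (1) holds. The average of $d$ over $B_0$ is then at most $(1+o(1))\bar d$. Let $g=\kappa\bar d/(d+\kappa\bar d)$, so that $0\le g\le1$ and $1/d\ge g/(\kappa\bar d)$. Give an unmarked vertex variable with $i$ children the function $\mathbf 1_{B_0}g^i$. By Jensen's inequality, its mean is at least $(1-o(1))(\kappa/(1+\kappa))^i$. Lemma 7 and Markov's inequality give, for all but a fraction $b^{-c}$ of the interior tuples,
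$$\nu(y)\ge\frac{X_g(y)}{|S|(\kappa\bar d)^k}\ge(1-o(1))\frac{\mu}{|S|\,((1+\kappa)\bar d)^k}.$$
This implies (6).

Suppose that (2) holds. Then $r\ge\delta\log b-o(1)$, and the average of $d$ over $S$ is at most $(1+o(1))\bar d$. The Degree step shrinks $S$ by a factor of at least $e^\zeta$. If it discards at most a fraction $2\lambda$ of $B_0$, we are done. Otherwise at least $\lambda b$ vertices of $B_0$ have $d(u)\le(1+o(1))e^\zeta\bar d$. Give every unmarked vertex variable the indicator of these vertices. Lemma 7 again yields (6), since $\lambda^{k+1}=e^{-o(r)}$ and $\lambda^{k+1}$ exceeds every fixed negative power of $b$.

*Step 2: likely tuples lie in $E_p$.* We have $\prod_j\tau_j=b^{p_V}s^{p_L}\exp(p_Vr_V+p_Lr_L-p\zeta)$. Also, $3\zeta=\delta r/10$ and $\log K+\kappa\le\delta r/10$. Thus (5) and (6) give
$$\log\Big(\nu(y)\prod_j\tau_j\Big)\ge\frac{k\delta r}{3}-2r-3k\zeta-k(\log K+\kappa)-o(r)\ge\frac{2k\delta r}{15}-2r-o(r)>0,$$
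because $k\delta\ge30$. So $y\in E_p$. In particular $p\geq1$, since $\nu\le1$.

*Step 3: some link is small and nearly complete.* The empty tuple is not in $E_0$. If it were, then $|E_p|\ge\prod_j\tau_j$, and $\nu$ would have total mass greater than one.

Let $\varepsilon_j$ be the fraction of interior $j$-tuples outside $E_j$. Then $\varepsilon_0=1$ and $\varepsilon_p\le b^{-c}<\lambda^p$. Take the first $j$ with $\varepsilon_j<\lambda^j$, so that $\varepsilon_{j-1}\ge\lambda^{j-1}$.

Consider the interior tuples $z\notin E_{j-1}$. All of their links have size less than $\tau_j$. On average these links omit a fraction at most $\varepsilon_j/\varepsilon_{j-1}<\lambda$ of $U_j^0$. Hence at least half of them omit a fraction at most $2\lambda$.

Such tuples make up a fraction at least $\lambda^p/2$ of the interior $(j-1)$-tuples. A uniform tuple from the candidate is interior with probability at least $(1-o(1))e^{-2kr}$. The Link step, the caterpillar and the index $j$ are chosen correctly with constant probability. ∎

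**Lemma 9.** *There is $\eta=\eta(\delta)>0$ with the following property. If $(B,L)$ is $\theta$-random and $(\alpha,\beta)$-stable, then Refinement maps every faithful candidate with $r\le\eta$ to $(B,L)$.*

**Proof.** Call the elements of $C$ *members*, and all other elements *outsiders*. Constants in $O(\cdot)$ are absolute in this proof. The outsiders in $W$ have weight at most $2\eta$, and the members missing from $W$ have weight $o(1)$.

Apply (1) to the enlargements by one vertex and by one layer. Since $\alpha,\beta\le1-\delta$, we obtain
$$\text{every outsider $x$ lies in at most }(1-3\delta/4)\Delta(x)\text{ edges with two members.}\tag{7}$$

*Step 1.* Apply (1) to $(B\cup S,L\cup\Lambda)$. It shows that only $O(\eta)bD$ unsampled edges within $W$ contain a member vertex. By Lemma 6(a), only $O(\eta)b$ member vertices are deleted for high degree.

The surviving outsider vertices have degree at most $2D$. So $O(\eta)bD$ unsampled edges remain in all, and the member layers deleted for high degree have weight $O(\eta)$. Let $U_0$ be the set of members that are absent at this point. Then $w(U_0)=O(\eta)$.

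Suppose that the members deleted for low degree reach a weight greater than $\eta$. Let $U$ be the set of them at the first such time. Let $U'$ be $U_0\cup U$ without the last deleted element, so that $w(U')=O(\eta)$. Each $x\in U$ lies in at least $\delta\Delta(x)/3$ sampled edges that contain another element of $U'$. Lemma 6(b) gives $\delta/3\le O(\eta)+o(1)$, which is false for small $\eta$.

Hence $w(C\setminus W_1)=O(\eta)$. The set of edges within $W_1$ therefore differs from the set of sampled edges in $O(\eta)bD$ edges.

*Step 2.* An outsider $x\in W_1$ has degree between $(1-\delta/2)\Delta(x)$ and $2\Delta(x)$. By (7), the walk $P$ moves from $x$ to another outsider with probability at least $\delta/16$. So $P^t(x,\cdot)$ puts mass at least $\sigma$ on a set of weight at most $2\eta$. The sum in (4) is then at least $\sigma-32\eta/\sigma$, which exceeds $\sigma/2$ for small $\eta$. Thus $W_2$ contains no outsider.

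Now start $P$ and $P_0$ at a common point drawn from the stationary law of $P_0$, which is $(1+o(1))w$. Regard the walks as separated if this point is not in $W_1$. The two edge sets differ in $O(\eta)bD$ edges, so the walks can be coupled to separate with probability $O(\eta)$ per step.

By Markov's inequality, $P^t(x,\cdot)$ is within total variation distance $\sigma/4$ of $P_0^t(x,\cdot)$ for all members $x$ outside a set of weight $O(t\eta/\sigma)$. By Lemma 6(c), the sum in (4) with $P_0$ in place of $P$ is at most $4\cdot\sigma/16$. These members therefore pass the test. For small $\eta$, we get $w(C\setminus W_2)\le\delta/20$.

*Step 3.* By (7), no outsider is ever added. Let $U$ be the set of members that are never added. Each $x\in U$ lies in at least $\delta\Delta(x)/3$ sampled edges that contain another element of $U$. If $U$ is nonempty, Lemma 6(b) gives $\delta/3\le3\delta/20+o(1)$, a contradiction. ∎

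### 5.3 Proof of Theorem 4

The first candidate is faithful and has $r\le\log N$. Call a round *successful* if it has the effect described in Lemma 8.

After $O(\log\log N)=O(\log b)$ successful rounds, $r$ falls below $\eta+(10/\delta)\log K$. These rounds discard in all a fraction $O(\lambda\log b)=O(1/\log b)$ of $B$ and of $L$. Every candidate along the way is therefore faithful, and Lemma 8 continues to apply.

The values of $r$ in these rounds sum to at most $(30/\delta)\log N$. So all of them succeed with probability at least $N^{-60k/\delta-o(1)}$. The initial guesses are correct with probability at least $N^{-2}$. Hence the probability that every run fails is at most $e^{-N}$. Adding the failure probabilities of Lemmas 6 and 7 completes the proof. ∎

### 5.4 Proof of Theorem 3

By Lemma 6(a), a stable $\theta$-random pair has $(\alpha,\beta)$-growth with constant $KbD$, where $K=1+o(1)$. Let $\eta$ be as in Lemma 9. The proof of Theorem 4, with $\eta/2$ in place of $\eta$, produces a faithful candidate with $r\le\eta$. Its refinement is $(B,L)$. ∎

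## 6. Discussion

We have shown that a stable community with a random interior satisfying (3) can be listed exactly in polynomial time, with no model for the rest of the network. Overlap, the number of communities and the number of layers enter only through stability and the input size.

Several questions remain. Exact recovery uses a common interior probability, and for unequal probabilities we obtain only containers. We have not treated communities with more layers than vertices. It would also be useful to replace the random interior by a deterministic expansion condition, and to bring the exponent of the running time into a practical range.

## Appendix A. Proofs of Lemmas from Section 5.2

### A.1 Proof of Lemma 6

Every member has $\Delta\ge D/2\ge b^\delta/2$. Chernoff's inequality gives (a), with relative error $O(b^{-\delta/4})$.

For distinct $x,x'\in C$, let $Q(x,x')$ be half the number of sampled edges containing both, and let $Q(x,x)=0$. Let $\bar Q$ equal $\theta s/2$ on vertex-vertex entries, $\theta b/2$ on vertex-layer entries and $0$ on layer-layer entries. Its row sums are $\Delta$, and
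$$\bar Q(x,x')\le\tfrac32\Delta(x)w(x').\tag{8}$$

Regard $\Delta$ as a diagonal matrix. Then $\Delta^{-1/2}(Q-\mathbb EQ)\Delta^{-1/2}$ is a sum of independent centered symmetric matrices, one for each triple. Each has norm at most $2/D$, and the sum of their variances has norm at most $2/D$.

For such a sum in dimension $h$, the matrix Bernstein inequality (Tropp, 2012) bounds the probability of norm at least $u$ by $2h\exp\{-u^2/(4/D+4u/(3D))\}$. Replacing $\mathbb EQ$ by $\bar Q$ costs $O(1/b)$ in norm. So with probability at least $1-\exp(-b^c)$,
$$\|\Delta^{-1/2}(Q-\bar Q)\Delta^{-1/2}\|=O(b^{-\delta/4}).\tag{9}$$
The left side of (b) is at most $2\sum_{x\in U,x'\in U'}Q(x,x')$. Thus (b) follows from (8) and (9).

For (c), put $\bar P=\Delta^{-1}\bar Q$ and $R=P_0-\bar P$. Give signed measures the norm $\|\pi\|^2=\sum_x\pi(x)^2/w(x)$. By (a) and (9), $R$ has operator norm $O(b^{-\delta/4})$. By (8), $\|\pi\bar P\|\le\sqrt{3/2}$ for every probability measure $\pi$. A point mass has norm at most $\sqrt{3b}$. The identity
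$$P_0^t=R^t+\sum_{j=0}^{t-1}P_0^j\,\bar P\,R^{t-1-j}$$
now gives $\|P_0^t(x,\cdot)\|\le O(b^{1/2-t\delta/4})+\sqrt{3/2}+o(1)\le2$. ∎

### A.2 Proof of Lemma 7

Constants here may depend on $k$. Let $Y_g$ be the average in the statement. It is convex in each $g_a$, so it suffices to treat indicator functions. There are at most $2^{(2k+1)b}$ choices of these. Fix one.

*Balance.* Let $F$ be a nonempty set of caterpillar edges. Suppose that it touches $v(F)$ unmarked vertices and carries $l(F)$ unmarked layers. We claim that
$$b^{v(F)}s^{l(F)}\theta^{|F|}\ge b^{\delta/3}.\tag{10}$$
The left side is multiplicative over connected components, so assume that $F$ is connected. Let it have $f$ edges, $h$ hairs and $q$ marked layers. The left side equals $b^{1-h}d_1^{\,q}D^{f-q}$. Its logarithm to base $b$ is at least
$$1-h+q\gamma_1+(f-q)\gamma_2.$$
Adding a hair at a spine vertex of $F$ does not increase this expression, since $\gamma_1,\gamma_2\le1$. After all such hairs are added, $F$ consists of consecutive steps. Then $h\le\alpha'f+1$ and $q\le\beta'f+1$.

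At a corner of $\Pi$, either $h=0=\alpha'f$ or $q=\beta'f$. Since $0\le\gamma_2-\gamma_1\le1$, the expression is at least $f(\beta'\gamma_1+(1-\beta')\gamma_2-\alpha')\ge\delta/3$. This proves (10).

*Expectation.* Tuples $y$ with a repeated vertex contribute $O(1/b)$ to $Y_g$. For any other $y$,
$$\mathbb EX_g(y)=\mu\Big(\prod_a\bar g_a+O(1/b)\Big).$$
Two assignments are independent unless they share an edge. Group the dependent pairs by the set $F$ of caterpillar edges that the second assignment maps to edges of the first. Given the first assignment, each variable touched by $F$ has $O(1)$ possible values. Hence, by (10),
$$\operatorname{Var}X_g(y)\le O(\mu^2)\sum_{F\ne\emptyset}b^{-v(F)}s^{-l(F)}\theta^{-|F|}=O(\mu^2b^{-\delta/3}).$$
It follows that $\mathbb EY_g=O(b^{-\delta/6})$.

*Concentration.* Let $\mathcal G$ be the family of samples in which each vertex lies in at most $2D$ edges. It has probability at least $1-\exp(-b^c)$, and it is closed under deleting edges.

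On $\mathcal G$, an edge is used by at most $2k(2D)^{k-1}$ assignments, summed over all $y$. The normalization in $Y_g$ is $\mu b^{p_V}s^{p_L}=bD^k$. So on $\mathcal G$ the function $Y_g$ is bounded by $2^k+1$, and it is Lipschitz in Hamming distance with constant $a=O(1/(bD))$. To compare two samples, pass through their intersection.

Extend $Y_g$ from $\mathcal G$ to a function $\tilde Y_g$ of all samples, with the same bound and the same Lipschitz constant. Then $\mathbb E\tilde Y_g=O(b^{-\delta/6})$.

Reveal the triples one at a time. The Doob martingale of $\tilde Y_g$ has increments at most $a$, and total conditional variance at most $\theta b^2sa^2/2=bDa^2/2$. Freedman's inequality (Freedman, 1975) gives
$$\mathbb P\big(\tilde Y_g-\mathbb E\tilde Y_g\ge u\big)\le\exp\Big\{-\frac{u^2}{bDa^2+2au/3}\Big\}.$$
For $u=b^{-\delta/4}$ this is at most $\exp(-cb^{1+\delta/2})$. A union bound over the indicator functions and the corners completes the proof. ∎

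## Appendix B. Proof of Corollary 5

In each case it suffices to check stability and (3), and to apply Theorem 3. With high probability, $e_0:=e(B,B,L)=(1+o(1))\theta b^2s$.

**(a)** By Hoeffding's inequality, with high probability every count $e(B,\{v\},\{\ell\})$ is within $o(b)$ of its mean, for every community. Write $b'=1+x$ and $s'=1+z$, where $x,z\le1/\varepsilon$. Split the edges according to whether the second vertex and the layer are new. This gives
$$e(B,B',L')/e_0\le1+(1-\varepsilon+o(1))(x+z)+(1+o(1))xz\le b's'-\varepsilon(x+z)/3.$$
On the other hand, $(b's')^{1-2\delta}\ge b's'-2\delta(x+z)/\varepsilon^2$. So (1) holds with $\delta=\varepsilon^3/6$ and $\alpha=\beta=1-2\delta$. Condition (3) holds because $d_2\ge d_1=\theta b$.

**(b)** Take $\beta=0$, so that (3) holds. Let $T_0=(\theta b)^\alpha/3$. There are at most $nT_0/b\le N$ communities, so Lemma 6(a) holds for all of them with high probability. We apply Proposition 2 with $T=2T_0$ and $R=\theta b/T$.

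Its first condition holds because no other community contains two vertices of $B$. The second holds because each member lies in at most $T_0$ communities. An outside vertex shares a community with at most $T_0$ members. It thus has at most $T_0s\le e_0/(Rb)$ edges to $B$, which is the third condition. Finally, $T_0\geq1$ gives $1+T\le3T_0=(TR)^\alpha$.

**(c)** We show $(\alpha+\delta/4,\beta+\delta/4)$-stability with $\delta/2$ in place of $\delta$. Condition (3) holds for these parameters.

A binomial variable exceeds $u$ with probability at most $2^{-u}$ when $u$ is at least six times its mean. There are at most $(2N)^i$ enlargements with $i$ new elements. So with high probability, for all enlargements, the background contribution to each of the counts in (1) and (2) is at most a constant times its mean plus $O(i\log N)$. Deletions only lower these counts.

Suppose that $b's'<b^{\delta/2}$. We have $p\le b^{-\delta}\theta$ and $i\le b(b's'-1)$. Hence
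$$e(B,B',L')-e_0\le O(b^{-\delta}\log N)\,e_0(b's'-1).$$
Since $(b's')^{\delta/4}-1\ge(\delta/4)b^{-\delta/2}(b's'-1)$, inequality (1) follows.

Suppose that $b's'\ge b^{\delta/2}$. We have $p\le b^{-\delta}\theta\,b'^{\alpha-1}s'^{\beta-1}$ and $i\le2bb'$. Hence
$$e(B',B',L')\le e_0+o(e_0b'^{1+\alpha}s'^\beta),$$
and (2) follows with the larger exponents. ∎
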